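\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\KL}{\mathrm{D_{KL}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of Mass Coverage for Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching fits a vector field by least squares, but scientific inference needs guarantees for the distribution that this field generates. Dax et al.\ proved that, for regular fields, the forward KL divergence is at most a constant times the square root of the mean squared error. We give a half-page proof of their theorem under its original hypotheses, with an explicit constant. Following an idea of Polyanskiy and Wu, we add the reverse KL divergence, so that each flow has to be compared only with itself. One pointwise estimate along two nearby trajectories then suffices. The proof uses the density formula for a flow and the inequalities of Gr\"onwall and Cauchy--Schwarz. It needs no evolution equation for the KL divergence and no estimate on the score or moments of a transported density.
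\end{abstract}

\section{Introduction}

An approximate posterior is of limited use to a scientist if it excludes parameters that could explain the data. Estimators trained by maximum likelihood are protected against this failure, because their loss is the forward KL divergence up to a constant. Flow matching~\cite{lipman} instead regresses a learned velocity field $v_t$ on a target field $u_t$. This makes training cheap, but it obscures the link to the KL divergence: the density of a flow depends on derivatives of the field, while the loss sees only its values.

Dax et al.~\cite{dax} established such a link when they introduced flow matching posterior estimation. For fields with bounded first and second derivatives and a regular base density, they showed that the target $p_1$ and the model $q_1$ satisfy $\KL(p_1\|q_1)\le C\MSE_p(u,v)^{1/2}$. Their proof differentiates the KL divergence in time. This produces the scores $\nabla\ln p_t$ and $\nabla\ln q_t$ of all intermediate densities, and most of the work goes into bounding them. In particular, the score of $q_t$ must be integrated against $p_t$, which requires an analysis of one flow composed with the inverse of the other.

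We show that these steps can be omitted (Tab.~\ref{tab:comparison}). This note makes two contributions:
\begin{itemize}
\item We prove the theorem of~\cite{dax} in full from a single pointwise estimate, applied once to each field.
\item We obtain an explicit constant, which depends only on the parameters allowed in~\cite{dax} and also covers the reverse KL divergence.
\end{itemize}

\begin{table}[h]
\centering
\caption{Ingredients of three proofs of a square-root KL bound.}
\label{tab:comparison}
\begin{tabular}{@{}lccc@{}}
\toprule
 & Dax et al.~\cite{dax} & Su et al.~\cite{su} & \textbf{This note}\\
\midrule
Evolution identity for $\KL(p_t\|q_t)$ & Yes & Yes & No\\
Score estimates for transported densities & Yes & Yes & No\\
Hypotheses beyond those of~\cite{dax} & No & Yes & No\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Continuous flows.}
Let $u_t:\R^d\to\R^d$, $t\in[0,1]$, be a vector field with flow $\phi_t$, so that $\partial_t\phi_t(\theta)=u_t(\phi_t(\theta))$ and $\phi_0(\theta)=\theta$. If $u_t$ is continuously differentiable in $\theta$ with uniformly bounded gradient, then $\phi_t$ is a diffeomorphism of $\R^d$, and Liouville's formula states that $\partial_t\ln\det\nabla\phi_t=(\Div u_t)\circ\phi_t$. For a positive base density $p_0$ and $p_t=(\phi_t)_\ast p_0$, a change of variables gives the usual density formula~\cite{chen}
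\begin{equation}\label{eq:density}
\ln p_1(\gamma_1)=\ln p_0(\gamma_0)-\int_0^1\Div u_t(\gamma_t)\,\dd t
\qquad\text{for every trajectory $\gamma$ of $u$.}
\end{equation}

\paragraph{Flow matching error.}
A second field $v_t$ has flow $\psi_t$ and generates $q_t=(\psi_t)_\ast p_0$ from the same base. Up to an additive constant, the flow matching loss is
\begin{equation}\label{eq:mse}
\MSE_p(u,v)=\int_0^1\!\!\int|u_t-v_t|^2\,\dd p_t\,\dd t
=\Ex_{\theta\sim p_0}\int_0^1|u_t-v_t|^2(\phi_t(\theta))\,\dd t .
\end{equation}

\paragraph{Gr\"onwall's inequality.}
If an absolutely continuous curve $z:[0,1]\to\R^d$ satisfies $|\dot z_t|\le L|z_t|+g_t$ with $L,g_t\ge0$, then
\begin{equation}\label{eq:gronwall}
|z_t|\le e^L\Big(|z_s|+\int_0^1 g_\tau\,\dd\tau\Big)\qquad\text{for all } s,t\in[0,1].
\end{equation}
For $s\le t$ this follows by integrating $\partial_\tau(e^{-L\tau}|z_\tau|)\le e^{-L\tau}g_\tau$, and for $s>t$ by reversing time.

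\subsection*{Related work}

The proof in~\cite{dax} starts from the evolution identity for the KL divergence, see~\cite{albergo-si}. Su et al.~\cite{su} start from the same identity, and assume in addition that the fields, the target score and its derivative are bounded.

The two ideas behind our proof are known. The first is the symmetrization~\eqref{eq:swap} below, which we take from Polyanskiy and Wu~\cite[Proposition~1]{pw}. They use it to bound the symmetrized KL divergence by the Wasserstein distance $W_2$, for densities with finite second moments and scores of linear growth. The second is that two flows started at the same point end close together, our~\eqref{eq:endpoints}. This is the $W_2$ estimate of Albergo and Vanden-Eijnden~\cite[Proposition~3]{albergo-ve} and Benton et al.~\cite[Theorem~1]{benton}. To deduce the theorem from those results, one would still have to bound the scores and second moments of $p_1$ and $q_1$. One would also have to recenter them, since the hypotheses do not limit how far the flows move the origin. We avoid these steps by tracing both endpoints back to time zero and estimating relative to their common starting point. None of the cited bounds is invoked in the proof.

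The closest recent result is due to Huang, Li and Huang~\cite{huang}. They consider a Gaussian base and fields with bounded values at the origin, bounded Jacobians and $s$-H\"older divergences. They bound both KL directions with the exponent $s/(1+s)$ and show that it is sharp. Two-sided bounds and the sufficiency of a Lipschitz divergence are therefore already known in that setting. The theorem of~\cite{dax} allows non-Gaussian bases and has a constant independent of the size of the fields. Our comparison is with the stated result of~\cite{huang}: we have not examined its proof, which may share steps with ours.

\section{Mass coverage by symmetrization}

We first state the result informally. The precise hypotheses, the constant and the complete proof are in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:informal}
Suppose that the base density has a finite second moment and a score of at most linear growth, and that $u_t$ and $v_t$ have bounded first and second spatial derivatives. Whenever $\MSE_p(u,v)<1$,
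\[
\KL(p_1\|q_1)+\KL(q_1\|p_1)\le C\MSE_p(u,v)^{1/2},
\]
where $C$ depends only on these bounds and the dimension.
\end{theorem}

Dropping the second, nonnegative term gives Theorem~1 of~\cite{dax}. To see why the sum is easier to bound, draw $\theta\sim p_0$ and set $X=\phi_1(\theta)\sim p_1$ and $Y=\psi_1(\theta)\sim q_1$. The forward KL divergence is the mean of $\ln p_1(X)-\ln q_1(X)$. By~\eqref{eq:density}, this compares $\Div u$ with $\Div v$, a difference that does not appear in the loss. Once the reverse KL divergence is added, the denominators can be exchanged:
\begin{equation}\label{eq:swap}
\KL(p_1\|q_1)+\KL(q_1\|p_1)
=\Ex\Big[\ln\frac{p_1(X)}{q_1(X)}+\ln\frac{q_1(Y)}{p_1(Y)}\Big]
=\Ex\Big[\ln\frac{p_1(X)}{p_1(Y)}+\ln\frac{q_1(Y)}{q_1(X)}\Big].
\end{equation}
Each ratio on the right involves one density at two nearby points. Thus $\Div u$ is compared only with $\Div u$, and $\Div v$ only with $\Div v$.

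Identity~\eqref{eq:swap} holds in $[0,\infty]$ for all positive densities, so finiteness need not be known in advance. Indeed, the negative part of $\ln(p_1/q_1)$ is at most $q_1/p_1$, which is $p_1$-integrable. The same holds with $p_1$ and $q_1$ exchanged, so the two expectations may be added.

\section{Conclusions}

The mass-coverage theorem follows from two properties of trajectories. Trajectories of different fields with a common start end close together, because the loss is small. Trajectories of the same field with nearby ends carry similar log-densities, because the field and the base are regular. Symmetrizing the KL divergence makes these the only comparisons needed.

\begin{thebibliography}{9}

\bibitem{lipman}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le.
Flow matching for generative modeling. \emph{ICLR}, 2023.

\bibitem{dax}
M.~Dax, J.~Wildberger, S.~Buchholz, S.~R. Green, J.~H. Macke, and B.~Sch\"olkopf.
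Flow matching for scalable simulation-based inference. \emph{NeurIPS}, 2023. arXiv:2305.17161.

\bibitem{su}
M.~Su, J.~Y.-C. Hu, S.~Pi, and H.~Liu.
On flow matching KL divergence. arXiv:2511.05480.

\bibitem{chen}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud.
Neural ordinary differential equations. \emph{NeurIPS}, 2018.

\bibitem{albergo-si}
M.~S. Albergo, N.~M. Boffi, and E.~Vanden-Eijnden.
Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797.

\bibitem{pw}
Y.~Polyanskiy and Y.~Wu.
Wasserstein continuity of entropy and outer bounds for interference channels.
\emph{IEEE Transactions on Information Theory}, 2016. arXiv:1504.04419.

\bibitem{albergo-ve}
M.~S. Albergo and E.~Vanden-Eijnden.
Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.

\bibitem{benton}
J.~Benton, G.~Deligiannidis, and A.~Doucet.
Error bounds for flow matching methods. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2305.16860.

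\bibitem{huang}
D.~Huang, T.~Li, and J.~Huang.
Conditional flow matching: Statistical guarantees and stability of generation. arXiv:2612.42058.

\end{thebibliography}

\appendix

\section{Proof of the mass-coverage bound}\label{app:proof}

As above, $u_t$ and $v_t$ have flows $\phi_t$ and $\psi_t$, and $p_1=(\phi_1)_\ast p_0$, $q_1=(\psi_1)_\ast p_0$. We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices and tensors. The following hypotheses are Assumptions~1 and~2 of~\cite{dax}.

\begin{assumption}\label{as:fields}
On $[0,1]\times\R^d$, the fields obey $|\nabla u_t|,|\nabla v_t|\le L$ and $|\nabla^2u_t|,|\nabla^2v_t|\le L'$.
\end{assumption}

\begin{assumption}\label{as:base}
The base density obeys $|\nabla\ln p_0(\theta)|\le C_1(1+|\theta|)$ on $\R^d$, and $\Ex_{p_0}|\theta|^2<C_2<\infty$.
\end{assumption}

By Assumption~\ref{as:fields}, both fields are $L$-Lipschitz. Their divergences are $\sqrt d\,L'$-Lipschitz, since
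$|\nabla\Div u_t|^2=\sum_k(\sum_i\partial_k\partial_iu_t^i)^2\le d\,|\nabla^2u_t|^2$.
Assumption~\ref{as:base} presupposes that $p_0$ is positive, so $p_1$ and $q_1$ are positive by~\eqref{eq:density}. Here is the precise form of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:fields} and~\ref{as:base},
\[
\KL(p_1\|q_1)+\KL(q_1\|p_1)\le A\,\MSE_p(u,v)^{1/2}+B\,\MSE_p(u,v),
\]
where $A=2e^{2L}\big(C_1(1+\sqrt{C_2})+\sqrt d\,L'\big)$ and $B=2C_1e^{4L}$. In particular, if $\MSE_p(u,v)<1$, then $\KL(p_1\|q_1)\le(A+B)\MSE_p(u,v)^{1/2}$.
\end{theorem}

\begin{remark}
Second derivatives enter only through the Lipschitz constant of $\Div u_t$ and $\Div v_t$. Any such constant can replace $\sqrt d\,L'$.
\end{remark}

\begin{proof}
Let $\theta\sim p_0$ and put $X=\phi_1(\theta)$, $Y=\psi_1(\theta)$ and $R=e^L|X-Y|$.

\emph{Different fields, same start.}
The curve $z_t=\phi_t(\theta)-\psi_t(\theta)$ satisfies $z_0=0$ and $|\dot z_t|\le L|z_t|+|u_t-v_t|(\phi_t(\theta))$. By~\eqref{eq:gronwall}, Cauchy--Schwarz and~\eqref{eq:mse},
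\begin{equation}\label{eq:endpoints}
\Ex R^2\le e^{4L}\,\Ex\Big(\int_0^1|u_t-v_t|(\phi_t(\theta))\,\dd t\Big)^2\le e^{4L}\MSE_p(u,v).
\end{equation}

\emph{Same field, different ends.}
Let $\gamma$ be the trajectory of $u$ that ends at $Y$. The trajectory of $u$ that ends at $X$ is $\phi_t(\theta)$. Applying~\eqref{eq:gronwall} to their difference, with $s=1$ and $g=0$, gives $|\gamma_t-\phi_t(\theta)|\le R$ for all $t$. In particular, $|\nabla\ln p_0|\le C_1(1+|\theta|+R)$ on the segment from $\theta$ to $\gamma_0$. Subtracting~\eqref{eq:density} for the two trajectories, we get
\begin{equation}\label{eq:pointwise}
\begin{split}
\ln\frac{p_1(X)}{p_1(Y)}
&=\ln\frac{p_0(\theta)}{p_0(\gamma_0)}+\int_0^1\big(\Div u_t(\gamma_t)-\Div u_t(\phi_t(\theta))\big)\,\dd t\\
&\le C_1(1+|\theta|+R)\,R+\sqrt d\,L'R .
\end{split}
\end{equation}

Exchanging $u$ and $v$ exchanges $X$ and $Y$ and leaves $\theta$ and $R$ unchanged. Hence the right-hand side of~\eqref{eq:pointwise} also bounds $\ln\big(q_1(Y)/q_1(X)\big)$. Inserting both bounds into~\eqref{eq:swap} and using Cauchy--Schwarz yields
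\[
\KL(p_1\|q_1)+\KL(q_1\|p_1)
\le 2\big(C_1(1+\sqrt{C_2})+\sqrt d\,L'\big)\,(\Ex R^2)^{1/2}+2C_1\Ex R^2 ,
\]
and~\eqref{eq:endpoints} completes the proof.
\end{proof}

\end{document}
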